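# Limits of Variance Reduction in Stochastic Hypergradient Estimation by Mixed Fixed-Point Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

The MixedFP method of Terashita & Hara lowers the variance of stochastic hypergradient estimation by mixing two fixed-point iterations, with a guaranteed gain of less than a factor of two. This paper asks how much any such mixing can gain. We consider linear iterations with constant scalar coefficients that store $n$ vectors and compute $q$ vector-Jacobian products (VJPs) with each i.i.d. Jacobian sample of norm at most $\rho<1$. As in MixedFP, the mean estimate must converge to the true hypergradient at asymptotic rate at most $\max\{\|A\|,\alpha\}$, where $A$ is the mean Jacobian and $\alpha<1$. We measure the limiting mean squared error, in the worst case over instances and dimensions.

Write $K_s=(1+s)/(1-s)$. For $q=1$, the optimal error is exactly $\Lambda/(K_{\max\{\rho,\alpha\}}+(n-1)K_\alpha)$ for an explicit constant $\Lambda$. At $\alpha=\rho$, therefore, $n$ vectors gain exactly a factor of $n$, and MixedFP turns out to be a two-vector method. Further VJPs gain nothing when $\alpha\ge\rho$, and otherwise multiply the term $(n-1)K_\alpha$ by at most five. In particular, halving the error without slowing down any instance takes order $1/(1-\rho)$ vectors. Positive semidefinite samples escape this barrier. For them, a parameter-free iteration with $q$ vectors and $q$ VJPs slows down no instance and gains a factor of at least $q/2$, which is optimal within a factor of two.

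## 1 Introduction

Hyperparameter optimization, meta learning and influence estimation all differentiate an outer cost $f$ through the solution of an inner problem $x(\lambda)=\varphi(x(\lambda),\lambda)$. By implicit differentiation, the resulting hypergradient is

$$\mathrm d_\lambda f=\partial_\lambda\varphi\,v^\star+\partial_\lambda f,\qquad v^\star=(I-A)^{-1}c,\qquad A=\partial_x\varphi,\quad c=\partial_xf .$$

The expensive part is $v^\star$. With minibatches, $A$ is accessible only through products of vectors with independent unbiased samples $\hat A_m$. The stochastic fixed-point method (StocFP) then runs

$$\hat w_{m+1}=\hat A_m\hat w_m+c. \tag{1}$$

Its bias decays geometrically, while its variance settles at a nonzero floor.

Terashita & Hara (2025) lower this floor by mixing (1) with a second iteration that multiplies the same samples in different sequences. Their MixedFP stores three vectors and computes two VJPs per sample. A mixing rate $\alpha$ multiplies their bound on the floor by $(1+\alpha^2)/(1+\alpha)^2>1/2$, and it does not worsen the guaranteed decay rate as long as $\alpha$ is below the contraction constant. This leaves three questions. Is $1/2$ a real barrier? Is the gain due to the extra vectors or to the extra VJP? Can it be obtained without knowing the contraction constant?

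We answer these questions for all constant-coefficient iterations of the same form. Let $K_s=(1+s)/(1-s)$. We write the worst-case floor as $\Lambda/T$, where $\Lambda$ is the worst-case variance per sample and $T$ is an effective sample size. StocFP has $T=K_\rho$.

Our contributions are the following.

- We determine the optimum for $n$ vectors and one VJP under the rate guarantee $\max\{\|A\|,\alpha\}$. It is $T=K_{\max\{\rho,\alpha\}}+(n-1)K_\alpha$, and a new iteration, AllPassFP, attains it.
- For $\alpha\ge\rho$, we show that no time-invariant affine recursion with the same memory and guarantee does better, even if it sees each sampled matrix in full. MixedFP can be rewritten with two vectors and one VJP, which explains its factor $1/2$.
- For $\alpha<\rho$, we prove $T\le K_\rho+5(n-1)K_\alpha$ for any number of VJPs. On general contractions, a few vectors cannot give a substantial gain as $\rho\to1$ unless well-conditioned instances are slowed down.
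- For positive semidefinite samples, we show that extra VJPs remove this obstruction. CascadeFP uses the Jacobian sample itself as the mixing rate and achieves $T\ge q/(1-\rho)$ with $\alpha=0$. We determine the optimum at $\alpha=0$ within a factor of three for all $n$ and $q$.

## 2 Related Work

Iteration (1) appears in Agarwal et al. (2017). Grazzi et al. (2021) analyze its Krasnosel'skiĭ–Mann (KM) version for hypergradients, and Ji et al. (2021) use the opposite ordering of samples. Terashita & Hara (2025) combine the two, and Bohne et al. (2026) spend additional products on antithetic Neumann estimators. To our knowledge, no lower bound was known for the class of mixing schemes studied here.

Trade-offs between rate and stationary variance have mainly been studied for momentum methods. Under additive noise, Van Scoy & Lessard (2021) design two-state methods and check their near-optimality numerically. Mohammadi et al. (2022) prove lower bounds for two-step methods that are tight up to constants, and Lee et al. (2026) treat momentum with random curvature. Our results allow arbitrary memory, multiplicative noise and nonsymmetric Jacobians, and they impose the rate on each instance separately. Time-varying schemes obey different limits. Polyak–Ruppert averaging has no floor but gives up geometric decay of the bias (Polyak & Juditsky, 1992), and window averages can be approximated by resetting accumulators (Le Roux, 2019). Neither belongs to our class.

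Several of our tools are borrowed. AllPassFP uses the classical Laguerre and Takenaka–Malmquist orthonormal filters (see Ninness et al., 1999). The scalar case of Lemma B.1 is a known bound for transfer functions with given poles (see Ivanov et al., 2009), and its trace argument resembles the memory bound of Ganguli et al. (2008). Arjevani et al. (2016) bound the rates of stationary methods through characteristic polynomials. Cascades of moving averages with a scalar weight are the gamma memories of de Vries & Principe (1992).

## 3 Hypergradient Estimation and Mixed Iterations

This section specifies the instances, the algorithms and the performance measure.

### 3.1 Instances

Fix $0<\rho<1$ and $L_f>0$. As in the main analysis of Terashita & Hara (2025), the inner solution and $c$ are exact, and the error is measured on $v^\star$. An *instance* consists of a dimension $d$, a vector $c\in\mathbb R^d$ with $\|c\|\le L_f$, and the law of a random matrix $\hat A$ with mean $A$. The samples $\hat A_m$ are independent copies of $\hat A$.

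**Assumption 1** (class $\mathcal C$). *$\|\hat A\|\le\rho$ almost surely, in the spectral norm.*

**Assumption 2** (class $\mathcal C^+$). *$\hat A$ is symmetric and $0\preceq\hat A\preceq\rho I$ almost surely.*

Assumption 1 is the setting of MixedFP, whose authors denote our $\rho$ by $\hat\rho$. Assumption 2 holds for a gradient step on uniformly strongly convex sample losses when the stepsize is at most the inverse of their smoothness constant. Every instance is a hypergradient problem: take $\hat\varphi(x,\lambda)=\hat A^\top x+\lambda$ and $f=c^\top x$.

Define

$$\nu=\frac{\rho^2L_f^2}{1-\rho^2}\ \text{ for }\mathcal C,\qquad \nu=\frac{\rho^2L_f^2}{4(1-\rho)}\ \text{ for }\mathcal C^+,\qquad \Lambda=\frac{\nu}{(1-\rho)^2}.$$

Lemma A.1 and Appendix B.1 show that $\Lambda$ is the supremum of $\mathbb E\|(I-A)^{-1}(\hat A-A)v^\star\|^2$ over the class. Thus $\Lambda/T$ is the worst first-order variance of solving the linear system with an average of $T$ samples.

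### 3.2 Mixed Iterations

**Definition 1.** *For $1\le q\le n$, an $(n,q)$-mixed iteration has a state $z_m\in(\mathbb R^d)^n$, a deterministic initial state, and the update and output*

$$z_{m+1}=(B_0\otimes I+B_1\otimes\hat A_m)z_m+b_0\otimes c+b_1\otimes\hat A_mc,\qquad v_m=(\omega^\top\otimes I)z_m. \tag{2}$$

*Here $B_0,B_1\in\mathbb R^{n\times n}$ and $b_0,b_1,\omega\in\mathbb R^n$ do not depend on the instance, and $\operatorname{rank}[B_1\ b_1]\le q$.*

In words, the method multiplies $\hat A_m$ with $q$ linear combinations of $c$ and the stored vectors, and then recombines everything linearly. Its coefficients may depend on $\rho$.

One of our lower bounds covers the larger class of *affine recursions*

$$z_{m+1}=\hat B_mz_m+\hat b_m\in\mathbb R^{nd},\qquad v_m=Cz_m. \tag{3}$$

For each $d$ and $c$, the matrix $C$ is fixed, and $(\hat B_m,\hat b_m)$ is any fixed function of $\hat A_m$ and a fresh random seed, square-integrable over the seed. This permits nested products, transposes, inverses and coordinatewise updates. We write $B=\mathbb E\hat B_m$, and $\operatorname{spr}$ for the spectral radius.

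**Definition 2.** *Let $0\le\alpha<1$. A recursion is $\alpha$-admissible on a class if every instance in the class satisfies*

$$\operatorname{spr}(B)\le\max\{\|A\|,\alpha\}\qquad\text{and}\qquad \mathbb Ev_m\to v^\star .$$

*Its floor on an instance is $\mathcal F=\limsup_m\mathbb E\|v_m-v^\star\|^2$. Its effective sample size is $T=\Lambda/\sup\mathcal F$, where the supremum is over the class.*

The choice $\alpha=\rho$ preserves the worst-case rate of StocFP. The choice $\alpha=0$ preserves its rate guarantee $\|A\|$ on every instance, and we then say that *no instance is slowed down*. Values $\alpha>\rho$ cover KM iterations with stepsize $\eta<1$, whose worst-case rate is $1-\eta+\eta\rho$.

MixedFP starts from $\hat v_0=0$ and $\hat w_0=\hat u_0=c$, and runs (1) together with

$$\hat u_{m+1}=\hat A_m\hat u_m,\qquad \hat v_{m+1}=\alpha(\hat v_m+\hat u_m)+(1-\alpha)\hat w_m .$$

**Remark 1** (MixedFP needs two vectors and one VJP). *For $\alpha<1$, put $\tilde w_m=\hat w_m+\frac{\alpha}{1-\alpha}\hat u_m$. Then*

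$$\tilde w_{m+1}=\hat A_m\tilde w_m+c,\qquad \hat v_{m+1}=\alpha\hat v_m+(1-\alpha)\tilde w_m .$$

*Hence an $\alpha$-admissible $(2,1)$-mixed iteration reproduces every output of MixedFP exactly.*

## 4 Optimal Variance Reduction by Mixing

Section 4.1 constructs the optimal one-VJP method and settles the case $\alpha\ge\rho$. Sections 4.2 and 4.3 treat $\alpha<\rho$, where the two classes behave differently. Table 1 collects the results, and all proofs are in the appendix.

| Class | Rate parameter | VJPs | Achievable $T$ | Upper limit on $T$ |
|---|---|---|---|---|
| $\mathcal C$ or $\mathcal C^+$ | $\alpha\ge\rho$ | any | $nK_\alpha$ | $nK_\alpha$ |
| $\mathcal C$ | $\alpha<\rho$ | $1$ | $K_\rho+(n-1)K_\alpha$ | $K_\rho+(n-1)K_\alpha$ |
| $\mathcal C$ | $\alpha<\rho$ | any | $K_\rho+(n-1)K_\alpha$ | $K_\rho+5(n-1)K_\alpha$ |
| $\mathcal C^+$ | $\alpha=0$ | $q$ | $\max\{q/(1-\rho),\,K_\rho+n-1\}$ | $qK_\rho+n-q$ |

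Table 1: Effective sample sizes of $\alpha$-admissible mixed iterations with $n$ vectors. The worst-case floor is $\Lambda/T$.

### 4.1 AllPassFP: The Exact Gain from Memory

Let $r=\max\{\rho,\alpha\}$ and $\eta=(1-r)/(1-\rho)$. Set $p_1=r$ and $p_2=\dots=p_n=\alpha$. AllPassFP computes

$$
\begin{aligned}
y^1_{m+1}&=(1-\eta)y^1_m+\eta(\hat A_my^1_m+c),\\
y^j_{m+1}&=p_jy^j_m+\frac{1-p_j}{1-p_{j-1}}\left(y^{j-1}_m-p_{j-1}y^{j-1}_{m+1}\right),\qquad j=2,\dots,n,\\
v_m&=\frac{\sum_jK_{p_j}y^j_m}{\sum_jK_{p_j}} .
\end{aligned}\tag{4}
$$

Each $y^j$ estimates $v^\star$ with its own weighting of past samples. Only the first line computes a VJP.

**Theorem 4.1** (AllPassFP). *For $n\ge1$ and $0\le\alpha<1$, AllPassFP is an $\alpha$-admissible $(n,1)$-mixed iteration. On every instance of $\mathcal C$ or $\mathcal C^+$, with the corresponding $\Lambda$,*

$$\mathbb E\|v_m-v^\star\|^2\le\frac{\Lambda}{K_r+(n-1)K_\alpha}+O(m^{n-1}r^m).$$

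For $\alpha\ge\rho$, the first term cannot be improved by any additional computation within (3).

**Theorem 4.2** (Memory bound). *Let $\alpha\ge\rho$. Every affine recursion (3) that is $\alpha$-admissible on $\mathcal C$ has $T\le nK_\alpha$. The same holds on $\mathcal C^+$.*

Taking $n=1$ shows that the KM version of StocFP is exactly optimal among one-vector methods. It also shows that the worst-case floor of StocFP on $\mathcal C$ is $\Lambda/K_\rho=\rho^2L_f^2/(1-\rho^2)^2$. For comparison, the worst case over $\mathcal C$ of the bound $\sigma_1$ in Terashita & Hara (2025, Theorem 4.1) is $2\Lambda$.

Taking $\alpha=\rho$ shows that $n$ vectors divide the true worst-case floor by exactly $n$. The factor $1/2$ is thus a barrier for all two-vector methods at this rate. The three vectors that MixedFP stores are enough for $1/3$, with half as many VJPs.

### 4.2 The Cost of Not Slowing Down Easy Instances

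With $\alpha=\rho$ and $n\ge2$, AllPassFP has rate $\rho$ even when $\|A\|$ is small. One might hope that extra VJPs would let a method adapt its averaging to $A$. On general contractions, they help by at most a constant.

**Theorem 4.3.** *Let $\alpha<\rho$. Every $(n,q)$-mixed iteration that is $\alpha$-admissible on $\mathcal C$ satisfies*

$$T\le\begin{cases}K_\rho+(n-1)K_\alpha&\text{if }q=1,\\ K_\rho+5(n-1)K_\alpha&\text{for any }q.\end{cases}$$

Halving the worst-case floor of StocFP therefore requires $n\ge1+K_\rho/(5K_\alpha)$. If $n$ and $\alpha$ stay fixed as $\rho\to1$, the relative gain vanishes. The need to choose the mixing rate of MixedFP close to one is thus shared by all mixed iterations with a few vectors.

We can also locate MixedFP itself exactly.

**Proposition 4.4** (MixedFP). *On either class, MixedFP with mixing rate $0\le\alpha<1$ has*

$$T=\frac{K_\rho+K_\alpha}{1+(K_\rho K_\alpha)^{-1}} .$$

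For $\alpha\le\rho$, this is within a factor $1+(K_\rho K_\alpha)^{-1}$ of the best $(2,1)$-mixed iteration on $\mathcal C$.

### 4.3 CascadeFP: Mixing by the Jacobian Sample

The proof of Theorem 4.3 uses Jacobians with nonreal eigenvalues. Under Assumption 2, its conclusion fails. CascadeFP replaces the scalar $\alpha$ in Remark 1 by $\hat A_m$ and repeats the construction:

$$
\begin{aligned}
y^1_{m+1}&=\hat A_my^1_m+c,\\
y^j_{m+1}&=y^{j-1}_m+\hat A_m(y^j_m-y^{j-1}_m),\qquad j=2,\dots,q,\\
v_m&=\frac1q\sum_jy^j_m .
\end{aligned}\tag{5}
$$

It has no stepsize or mixing rate, and it does not use $\rho$.

**Theorem 4.5** (CascadeFP). *CascadeFP is a $0$-admissible $(q,q)$-mixed iteration. On every instance of $\mathcal C^+$,*

$$\mathcal F\le\frac{\mathbb E\|(\hat A-A)v^\star\|^2}{q\,(1-\|A\|)}\le\frac{(1-\rho)\Lambda}{q}.$$

**Theorem 4.6.** *Every $(n,q)$-mixed iteration that is $0$-admissible on $\mathcal C^+$ has $T\le qK_\rho+n-q$.*

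For $q=1$, AllPassFP attains this limit. For $q=n$, CascadeFP is within a factor $1+\rho$ of it. In general the better of the two is within a factor of three, because

$$qK_\rho+n-q\le \frac{2q}{1-\rho}+(K_\rho+n-1).$$

## 5 Example

We evaluate the formulas at $\rho=0.99$ and $n=10$; no simulation is involved. Table 2 gives the smallest possible worst-case floor, relative to that of StocFP on the same class. MixedFP with $\alpha=0.99$ has a relative floor just above $0.5$.

| Requirement | Class | One VJP | Ten VJPs |
|---|---|---|---|
| Same worst-case rate | $\mathcal C$ or $\mathcal C^+$ | $0.1$ | $0.1$ |
| No instance slowed down | $\mathcal C$ | $199/208\approx0.957$ | between $0.815$ and $0.957$ |
| No instance slowed down | $\mathcal C^+$ | $199/208\approx0.957$ | between $0.1$ and $0.199$ |

Table 2: Extra VJPs make a large difference only in the last row.

## 6 Conclusion

We determined the optimal worst-case floor of constant-coefficient mixed iterations on contractions, exactly for one VJP and exactly for any number of VJPs when $\alpha\ge\rho$. When only the worst-case rate matters, the gain from mixing equals the number of stored vectors. When no instance may be slowed down, a few vectors gain almost nothing on ill-conditioned general contractions, whereas $q$ VJPs gain a factor of order $q$ on positive semidefinite samples.

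Our rates are asymptotic, and we have not optimized the transients, which lengthen with $n$. The best constant in the second case of Theorem 4.3 remains open, as does the exact optimum on $\mathcal C^+$ for general $q$ and $\alpha<\rho$.

# A Theoretical Analysis of AllPassFP and CascadeFP

## A.1 Stationary Solutions and Noise

The iteration matrices of (4) and (5) are block lower triangular with bounded blocks. Their diagonal blocks are $(1-\eta)I+\eta\hat A_m,\alpha I,\dots,\alpha I$ in (4), and all equal to $\hat A_m$ in (5). In both cases $(v^\star,\dots,v^\star)$ is the fixed point of the mean recursion. This proves the admissibility claims: in (4), either $\eta=1$, or $\alpha>\rho$ and $1-\eta+\eta\rho=\alpha$.

A product of $m$ such matrices has norm $O(m^{n-1}r^m)$ uniformly in the samples, where $r=\rho$ and $n=q$ for (5). Extend the samples to $m\in\mathbb Z$. There is then a bounded stationary solution whose state at time $m$ depends only on the samples before time $m$. Every trajectory is within $O(m^{n-1}r^m)$ of it, and each of its blocks has mean $v^\star$. The same holds for the two-vector form of MixedFP. It therefore suffices to analyze stationary solutions.

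Put $\varepsilon_m=(\hat A_m-A)v^\star$ and $\sigma^2=\mathbb E\|\varepsilon_m\|^2$.

**Lemma A.1.** *On either class, $\sigma^2\le\nu$.*

*Proof.* We have $\sigma^2=\mathbb E\|\hat Av^\star\|^2-\|Av^\star\|^2$ and $Av^\star=v^\star-c$. On $\mathcal C$, maximizing a quadratic in $v^\star$ gives

$$\sigma^2\le\rho^2\|v^\star\|^2-\|v^\star-c\|^2\le\frac{\rho^2\|c\|^2}{1-\rho^2}.$$

On $\mathcal C^+$ we have $\hat A^2\preceq\rho\hat A$. With $y=Av^\star$, this gives

$$\sigma^2\le\rho\,y^\top c-(1-\rho)\|y\|^2\le\frac{\rho^2\|c\|^2}{4(1-\rho)}.\qquad\square$$

## A.2 Variance of a Filtered Iteration

Let $0<\eta\le1$ and $r=1-\eta+\eta\rho$. Let $y_m$ be the stationary solution of the first line of (4), and put

$$\delta_m=y_m-v^\star,\qquad W=\mathbb E\,\delta_m\delta_m^\top,\qquad P=(1-\eta)I+\eta A .$$

We use the inequality of von Neumann (1951): if $\|P\|\le r$ and $g$ is analytic near the disc $|t|\le r$, then $\|g(P)\|\le\max_{|t|\le r}|g(t)|$.

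**Lemma A.2.** *Let $\Psi(t)=\sum_{k\ge0}\psi_kt^k$ and $\Phi(t)$ be analytic near the closed unit disc, with real Taylor coefficients. Suppose that $\Psi(1)=1$ and that $\operatorname{Re}\Phi=|\Psi|^2$ on the unit circle. Then $v_m=\sum_k\psi_ky_{m-k}$ satisfies*

$$\mathbb E\|v_m-v^\star\|^2=\operatorname{tr}(\Phi(P)W)\le\frac{\Lambda}{K_r}\max_{|t|\le r}\operatorname{Re}\Phi(t).$$

*Proof.* The error satisfies

$$\delta_{m+1}=((1-\eta)I+\eta\hat A_m)\delta_m+\eta\varepsilon_m .$$

The two summands are uncorrelated, because $\delta_m$ is centered and independent of $\hat A_m$. Hence $\operatorname{tr}W\le r^2\operatorname{tr}W+\eta^2\nu$. Since $\eta=(1-r)/(1-\rho)$, this gives $\operatorname{tr}W\le\Lambda/K_r$.

The recursion also gives $\mathbb E\,\delta_{m+k}\delta_m^\top=P^kW$ for $k\ge0$. Therefore

$$\mathbb E\|v_m-v^\star\|^2=\sum_{k,l}\psi_k\psi_l\operatorname{tr}(P^{|k-l|}W).$$

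The function $\sum_{k,l}\psi_k\psi_lt^{|k-l|}$ has real coefficients and real part $|\Psi|^2$ on the circle, so it equals $\Phi$. This proves the identity.

Let $M=\max_{|t|\le r}\operatorname{Re}\Phi(t)$, and note that $M\ge\Phi(0)\ge0$. Von Neumann's inequality gives $\|e^{s\Phi(P)}y\|^2\le e^{2sM}\|y\|^2$ for all $s\ge0$ and $y\in\mathbb R^d$. Differentiating at $s=0$ yields $y^\top\Phi(P)y\le M\|y\|^2$. Thus $\operatorname{tr}(\Phi(P)W)\le M\operatorname{tr}W$. $\square$

## A.3 Proof of Theorem 4.1

Write $K=K_r$, $J=(n-1)K_\alpha$ and $T_0=K+J$. Let $t$ denote the delay variable, and put

$$\chi=\frac{1+t}{1-t},\qquad w=\frac{t-\alpha}{1-\alpha t}=\frac{\chi-K_\alpha}{\chi+K_\alpha},\qquad\Theta=w^{n-1},\qquad u=K-\chi .$$

(The filter) The transfer function from $y^{j-1}$ to $y^j$ is

$$\frac{1-p_j}{1-p_{j-1}}\cdot\frac{t-p_{j-1}}{1-p_jt}=\frac{\chi-K_{p_{j-1}}}{\chi+K_{p_j}} .$$

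We sum a geometric series, using $1-w=2K_\alpha/(\chi+K_\alpha)$. The transfer function $\Psi$ from $y^1$ to $v$ then satisfies

$$2T_0\Psi=2K+(\chi-K)(1-\Theta)=(K+\chi)+u\Theta .$$

On the unit circle, $\chi$ is imaginary and $|\Theta|=1$. So on the circle,

$$2T_0^2|\Psi|^2=\operatorname{Re}\left[K^2-\chi^2+u^2\Theta\right].$$

Define $\Phi$ by

$$2T_0^2\Phi=K^2-\chi^2+u^2\Theta+2T_0\chi=2T_0K-\left[2Ju+u^2(1-\Theta)\right]. \tag{6}$$

The first form shows that $\operatorname{Re}\Phi=|\Psi|^2$ on the circle. As $\chi\to\infty$ we have $1-\Theta=2J/\chi+O(\chi^{-2})$, so the second form shows that the singularity at $t=1$ is removable. There is no other singularity in the closed disc, and Lemma A.2 applies.

(Bounding $\operatorname{Re}\Phi$) Let $|t|\le r$ and write $\chi=\chi_1+i\chi_2$. Then $\chi$ lies in the disc with diameter $[1/K,K]$, which is contained in the disc with diameter $[0,K]$. Hence

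$$0<\chi_1\le K,\qquad\chi_2^2\le\chi_1(K-\chi_1). \tag{7}$$

Cauchy–Schwarz gives the following case of Julia's inequality:

$$|1-\Theta|^2\le(n-1)|1-w|^2\sum_{j=0}^{n-2}|w|^{2j}=(n-1)\frac{|1-w|^2}{1-|w|^2}(1-|\Theta|^2)=\frac{J}{\chi_1}(1-|\Theta|^2).$$

Equivalently, $1-\Theta$ lies in the disc whose center and radius both equal $J/(\chi_1+J)$. Combining this with (7),

$$\operatorname{Re}[u^2(1-\Theta)]\ge\frac{J(\operatorname{Re}(u^2)-|u|^2)}{\chi_1+J}=-\frac{2J\chi_2^2}{\chi_1+J}\ge-2J(K-\chi_1)=-2J\operatorname{Re}u .$$

The bracket in (6) thus has nonnegative real part, so $\operatorname{Re}\Phi\le K/T_0$. Lemma A.2 bounds the stationary error by $\Lambda/T_0$. $\square$

## A.4 Proof of Theorem 4.5

Let $X_m\in\mathbb R^{d\times q}$ have the columns $y^j_m-v^\star$ of the stationary solution. Put $\hat H_m=I-\hat A_m$, $H=I-A$ and $S=\sum_{j=2}^qe_{j-1}e_j^\top$. Then (5) becomes

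$$X_{m+1}=\hat A_mX_m+\hat H_mX_mS+\varepsilon_me_1^\top .$$

Under Assumption 2, $\hat A\hat H\succeq0$. So for all matrices $X$ and $Y$,

$$
\begin{aligned}
(\hat AX+\hat HY)^\top(\hat AX+\hat HY)&=X^\top\hat AX+Y^\top\hat HY-(X-Y)^\top\hat A\hat H(X-Y)\\
&\preceq X^\top\hat AX+Y^\top\hat HY .
\end{aligned}
$$

The cross terms with $\varepsilon_m$ have mean zero, since $X_m$ is centered and independent of $\hat A_m$. With $Q=\mathbb E\,X_m^\top HX_m$, we obtain

$$\mathbb E\,X_{m+1}^\top X_{m+1}\preceq\mathbb E\,X_m^\top AX_m+S^\top QS+\sigma^2e_1e_1^\top .$$

By stationarity, $Q\preceq S^\top QS+\sigma^2e_1e_1^\top$. Iterating $q$ times and using $S^q=0$ gives $Q\preceq\sigma^2I$. Finally, $v_m-v^\star=X_m\mathbf 1/q$, so

$$(1-\|A\|)\,\mathbb E\|v_m-v^\star\|^2\le\frac{\mathbf 1^\top Q\mathbf 1}{q^2}\le\frac{\sigma^2}{q}.$$

Lemma A.1 gives the second inequality of the theorem. $\square$

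# B Lower Bounds

## B.1 Hard Instances

Let $D\ge4$ be even and $d=D+1$, with orthonormal basis $e_0,\dots,e_D$. Let $\Pi$ be the projector onto $e_0^\perp$, and let $\zeta$ be uniform on $\{\pm e_1,\dots,\pm e_D\}$. Let $U$ fix $e_0$ and rotate each plane $\operatorname{span}(e_{2i-1},e_{2i})$ by an angle $\theta$. Define

$$c=L_fe_0,\qquad\hat A=\rho\,U(I-\kappa hh^\top),\qquad h=\sqrt p\,e_0+\sqrt{1-p}\,\zeta. \tag{8}$$

The parameters depend on the class:

- For $\mathcal C$, take $\kappa=2$, $p=(1-\rho)/2$ and any $\theta$. Then $\hat A/\rho$ is orthogonal.
- For $\mathcal C^+$, take $\kappa=1$, $p=(1-\rho)/(2-\rho)$ and $\theta=0$. Then $\hat A/\rho$ is an orthogonal projector.

Put $a_0=\rho(1-\kappa p)$ and $\rho_D=\rho(1-\kappa(1-p)/D)$. Both lie in $(0,\rho)$, and $\rho_D\to\rho$ as $D\to\infty$. Direct computation gives

$$A=a_0e_0e_0^\top+\rho_DU\Pi,\qquad v^\star=\frac{c}{1-a_0},$$

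$$(\hat A-A)v^\star=-\frac{\kappa\rho L_f\sqrt{p(1-p)}}{1-a_0}\,U\zeta=-\sqrt\nu\,U\zeta. \tag{9}$$

These instances attain Lemma A.1 with equality. They also send all of the noise into directions in which $A$ contracts by almost exactly $\rho$.

## B.2 Bounding the Floor by the Spectrum

For a square matrix $B$ with eigenvalues $\mu_i$ in the open unit disc, counted with multiplicity, define $\tau(B)=\sum_iK_{|\mu_i|}$.

**Lemma B.1.** *Let $B\in\mathbb R^{N\times N}$ have $\operatorname{spr}(B)<1$, and let $C\in\mathbb R^{d\times N}$ and $G\in\mathbb R^{N\times d}$. Then*

$$\left(\operatorname{tr}\,C(I-B)^{-1}G\right)^2\le\tau(B)\sum_{k\ge0}\|CB^kG\|_F^2 .$$

*Proof.* For $\epsilon>0$, put $Q=GG^\top+\epsilon I$, $V=\sum_kB^kQ(B^\top)^k\succ0$ and $R=(I-B)^{-1}$. From $Q=V-BVB^\top$ and $RB=R-I$, we get $RQR^\top=RV+VR^\top-V$. Therefore

$$\|V^{-1/2}RG\|_F^2\le\operatorname{tr}(V^{-1}RQR^\top)=2\operatorname{tr}R-N=\sum_i\frac{1+\mu_i}{1-\mu_i}\le\tau(B).$$

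Cauchy–Schwarz now gives $(\operatorname{tr}CRG)^2\le\tau(B)\operatorname{tr}(CVC^\top)$. Let $\epsilon\to0$. $\square$

**Lemma B.2.** *Run an $\alpha$-admissible affine recursion on (8). Let $z^\star=(I-B)^{-1}\mathbb E\hat b$ and $G=\sqrt D\,\mathbb E[(\hat Bz^\star+\hat b)\zeta^\top]$. Then*

$$\mathcal F\ge\sum_{k\ge0}\|CB^kG\|_F^2. \tag{10}$$

*If $\theta=0$, then also*

$$\mathcal F\ge\frac{D\nu}{(1-\rho_D)^2\,\tau(B)}. \tag{11}$$

*Proof.* Let $\zeta_j$ generate the sample $\hat A_j$. The scalar variables $\sqrt D\,e_i^\top\zeta_j$, for $1\le i\le D$ and $0\le j<m$, are centered and orthonormal. By independence,

$$\sqrt D\,\mathbb E[(v_m-v^\star)\zeta_j^\top]=CB^{m-1-j}\sqrt D\,\mathbb E[(\hat B\,\mathbb Ez_j+\hat b)\zeta^\top].$$

For fixed $k=m-1-j$, this tends to $CB^kG$ as $m\to\infty$. Bessel's inequality, applied to each coordinate of $v_m-v^\star$, shows that $\mathcal F$ is at least every partial sum in (10).

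Now let $\theta=0$. Reweight the law of $\zeta$ by the density $1+\vartheta^\top\zeta$, where $\|\vartheta\|<1$. The support is unchanged, so the reweighted instances stay in the class. Admissibility gives $Cz^\star(\vartheta)=v^\star(\vartheta)$. Differentiating at $\vartheta=0$ and using (9),

$$C(I-B)^{-1}G=\sqrt D\,(I-A)^{-1}\mathbb E[\hat Av^\star\zeta^\top]=-\frac{\sqrt\nu}{(1-\rho_D)\sqrt D}\,\Pi .$$

The squared trace of this matrix is $D\nu/(1-\rho_D)^2$. Lemma B.1 and (10) give (11). $\square$

Letting $D\to\infty$ in (11) yields the following criterion.

**Corollary B.3.** *If $\tau(B)\le(D+1)T_0$ on all instances (8) with $\theta=0$, then $T\le T_0$.*

**Proof of Theorem 4.2.** The matrix $B$ has $n(D+1)$ eigenvalues, each of modulus at most $\alpha$. Apply Corollary B.3 with $T_0=nK_\alpha$. $\square$

For a mixed iteration, write $B(a)=B_0+aB_1$. When $\theta=0$, the matrix $B$ is similar to a direct sum of $D+1$ matrices $B(a)$ with $a\in[0,\rho]$.

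**Proof of Theorem 4.6.** The deterministic scalar instances $\hat A=a$ show that $\operatorname{spr}B(a)\le a$ for $a\in[0,\rho]$. Hence the $l$-th elementary symmetric function of the eigenvalues of $B(a)$ is $O(a^l)$ as $a\downarrow0$. This function is a sum of principal minors, so it is a polynomial in $a$ of degree at most $\operatorname{rank}B_1\le q$. It must therefore vanish identically when $l>q$.

So $B(a)$ has at most $q$ nonzero eigenvalues, and $\tau(B(a))\le qK_\rho+n-q$. Apply Corollary B.3. $\square$

## B.3 Rigidity of the Spectrum When $\alpha<\rho$

In this subsection and the next, fix $\alpha<\rho$ and a mixed iteration that is $\alpha$-admissible on $\mathcal C$. Deterministic scaled rotations in dimension two show that

$$\operatorname{spr}B(a)\le\max\{|a|,\alpha\}\qquad\text{for all complex }|a|\le\rho. \tag{12}$$

Let $\mathbf z(a)=(I-B(a))^{-1}(b_0+ab_1)$. Deterministic scalar instances give the identity of rational functions

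$$\omega^\top\mathbf z(a)=\frac1{1-a}. \tag{13}$$

Define $M(u)=B_1+uB_0$ and $\Delta(t,u)=\det(I-tM(u))$. We read $1/\alpha$ as $\infty$ when $\alpha=0$.

**Lemma B.4.** *(i) $\Delta(t,u)\ne0$ whenever $|t|<1$ and $|u|<1/\alpha$. (ii) Every $a\in\mathbb C$ is an eigenvalue of $B(a)$. In particular, $B_0$ is singular.*

*Proof.* Since $M(u)=uB(1/u)$, inequality (12) gives $\operatorname{spr}M(u)\le1$ for $1/\rho\le|u|<1/\alpha$. By the maximum principle, the polynomials $\operatorname{tr}M(u)^k$ are bounded by $n$ on the whole disc $|u|<1/\alpha$. The identity

$$\Delta(t,u)=\exp\Big(-\sum_{k\ge1}\frac{t^k}{k}\operatorname{tr}M(u)^k\Big)$$

therefore extends from small $t$ to $|t|<1$. This proves (i).

The pole of (13) at $a=1$ forces $\Delta(1,1)=0$. As $t\uparrow1$, the functions $\Delta(t,\cdot)$ converge locally uniformly to $\Delta(1,\cdot)$. They have no zeros in $|u|<1/\alpha$, while the limit vanishes at the interior point $u=1$. By Hurwitz's theorem, $\Delta(1,\cdot)$ is identically zero. Thus $\det(aI-B(a))=a^n\Delta(1,1/a)=0$ for $a\ne0$, and also for $a=0$ by continuity. $\square$

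**Proof of Theorem 4.3 for $q=1$.** Since $\operatorname{rank}B_1\le1$, there are polynomials $P_0$ and $P_1$ with

$$\det(\mu I-B(a))=P_0(\mu)-aP_1(\mu).$$

Lemma B.4(ii) gives $P_0(\mu)=\mu P_1(\mu)$, so this determinant is $(\mu-a)P_1(\mu)$. The roots of $P_1$ are eigenvalues of $B(0)$, and they have modulus at most $\alpha$ by (12). Hence $\tau(B(a))\le K_\rho+(n-1)K_\alpha$ for $a\in[0,\rho]$. Apply Corollary B.3. $\square$

## B.4 Proof of Theorem 4.3 for Any $q$

The iteration is also $\rho$-admissible, so Theorem 4.2 gives $T\le nK_\rho$. We may therefore assume $n\ge2$ and $T>0$.

(Reduction to scalar responses) Put

$$\gamma=(1-a_0)(B_1\mathbf z(a_0)+b_1),\qquad g_k(a)=\omega^\top B(a)^k\gamma .$$

These do not depend on $D$ or $\theta$. We have

$$\mathbf z(a)-\mathbf z(a_0)=\frac{a-a_0}{1-a_0}(I-B(a))^{-1}\gamma .$$

Together with (13), this gives

$$\sum_{k\ge0}g_k(a)=\frac1{1-a},\qquad|a|\le\rho. \tag{14}$$

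On the instance (8), $z^\star=\mathbf z(a_0)\otimes c$. By (9), $\hat Bz^\star+\hat b=z^\star-\sqrt\nu\,\gamma\otimes U\zeta$. Therefore $CB^kG=-\sqrt{\nu/D}\,g_k(A)U\Pi$, whose squared Frobenius norm is $\nu|g_k(\rho_De^{i\theta})|^2$. Apply (10) and let $D\to\infty$. Fatou's lemma gives

$$\sum_{k\ge0}|g_k(\rho e^{i\theta})|^2\le\frac{\Lambda}{\nu T}=\frac1{(1-\rho)^2T}\qquad\text{for every }\theta. \tag{15}$$

(Passing from the circle to an interior point) Let $\beta=\alpha/\rho$. For $|t|=\rho$, define

$$\Gamma_t(x)=\omega^\top\Big(I-tM\big(\tfrac1{\rho x}\big)\Big)^{-1}\gamma=\sum_{k\ge0}\Big(\frac{t}{\rho x}\Big)^kg_k(\rho x).$$

The series converges for $\beta<|x|\le1$ by (12). Cramer's rule writes $\Gamma_t$ as a ratio of two polynomials in $1/x$ of degree at most $n-1$. For the denominator, this uses that $B_0$ is singular. Multiply both polynomials by $x^{n-1}$. Then $\Gamma_t$ has at most $n-1$ finite poles $x_j$, counted with multiplicity, and Lemma B.4(i) gives $|x_j|\le\beta$.

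The function $\Gamma_t(x)\prod_j\frac{x-x_j}{1-\bar x_jx}$ is analytic on the closed unit disc and has modulus $|\Gamma_t|$ on the circle. Fix $s\in(\beta,1)$. At $x=s$, each factor of the product has modulus at least $(s-\beta)/(1-s\beta)$. Subharmonicity gives

$$\Big(\frac{s-\beta}{1-s\beta}\Big)^{2(n-1)}|\Gamma_t(s)|^2\le\int|\Gamma_t(e^{i\theta})|^2\,\mathrm d\pi_s(\theta),$$

where $\pi_s$ is the Poisson probability measure at $s$. Average over $|t|=\rho$. Parseval's identity and (15) yield

$$\Big(\frac{s-\beta}{1-s\beta}\Big)^{2(n-1)}\sum_ks^{-2k}g_k(\rho s)^2\le\frac1{(1-\rho)^2T}.$$

By (14) and Cauchy–Schwarz, the sum is at least $(1-s^2)/(1-\rho s)^2$. Hence

$$T\le\frac{(1-\rho s)^2}{(1-\rho)^2(1-s^2)}\Big(\frac{1-s\beta}{s-\beta}\Big)^{2(n-1)}=\frac{(K_\rho+K_s)^2}{4K_s}\Big(\frac{K_s+K_\beta}{K_s-K_\beta}\Big)^{2(n-1)}. \tag{16}$$

(Choosing $s$) Take $s$ with $K_s=K_\rho+4(n-1)K_\beta$, so that $s>\beta$. Put $y=(n-1)K_\beta/K_s\in(0,1/4)$. Then $K_\rho+K_s=2K_s(1-2y)$. The function $\log\frac{1+y}{1-y}$ is convex on $[0,1)$ and vanishes at zero, so

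$$\Big(\frac{1+y/(n-1)}{1-y/(n-1)}\Big)^{n-1}\le\frac{1+y}{1-y}.$$

Since $(1-2y)(1+y)\le1-y$, inequality (16) gives $T\le K_s$. Combining this with $T\le nK_\rho$,

$$T\le K_\rho+(n-1)\min\{K_\rho,4K_\beta\}.$$

Finally, $\alpha=\rho\beta$ implies

$$K_\alpha=\frac{K_\rho K_\beta+1}{K_\rho+K_\beta}\ge\Big(\frac1{K_\rho}+\frac1{K_\beta}\Big)^{-1}\ge\frac15\min\{K_\rho,4K_\beta\}.\qquad\square$$

## B.5 Proof of Proposition 4.4

By Remark 1, stationary MixedFP applies the filter $\Psi(t)=(1-\alpha)t/(1-\alpha t)$ to StocFP. Lemma A.2 applies with $\eta=1$ and

$$\Phi(t)=\frac1{K_\alpha}\cdot\frac{1+\alpha t}{1-\alpha t}.$$

The maximum of $\operatorname{Re}\Phi$ on $|t|\le\rho$ is $K_{\alpha\rho}/K_\alpha$. Hence $\mathcal F\le\Lambda K_{\alpha\rho}/(K_\rho K_\alpha)$ on every instance.

On (8) with $\theta=0$, the stationary covariance of StocFP satisfies

$$W=\mathbb E[\hat AW\hat A^\top]+\frac\nu D\Pi\succeq AWA^\top+\frac\nu D\Pi .$$

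So $W_{ii}\ge\nu/(D(1-\rho_D^2))$ for $i\ge1$. The matrix $\Phi(A)$ is diagonal with positive entries, and therefore

$$\mathcal F=\operatorname{tr}(\Phi(A)W)\ge\frac{\nu\,\Phi(\rho_D)}{1-\rho_D^2}\longrightarrow\frac{\Lambda K_{\alpha\rho}}{K_\rho K_\alpha}\qquad(D\to\infty).$$

Thus $T=K_\rho K_\alpha/K_{\alpha\rho}$. Substituting $K_{\alpha\rho}=(K_\rho K_\alpha+1)/(K_\rho+K_\alpha)$ gives the stated formula. $\square$
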